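# Testing the equality of multivariate means when $p>n$ with the power of the best-subset Hotelling test

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ exceeds the degrees of freedom $n$, Hotelling's test can be run on a subset of the dimensions, but the informative subset is unknown. We show that for $p=O(n)$ not knowing it costs only a constant factor, whatever the covariance matrix. We construct an exact test that, with groups of comparable size, detects every shift whose squared Mahalanobis length is at least $C/\sqrt n$ on some subset of at most $(1-\rho)n$ dimensions. The Simes–Hotelling test with subsets of size $n/2$ can require a length of constant order, however many subsets it samples. For subsets of more than $n$ dimensions, no test has any guaranteed power above its level. We also give minimax bounds for all $p\ge n$. For subsets of size $n/2$ and $p\le n^{4/3}$, the price of not knowing the subset is $(p/n)^3$, up to an arbitrarily small error in the exponent. The test applies Hotelling's statistic to random contrasts whose distribution is determined by a Löwner–John ellipsoid.

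## 1 Introduction

Consider independent samples of sizes $n_X$ and $n_Y$ from $N_p(\mu_X,\Sigma)$ and $N_p(\mu_Y,\Sigma)$, and the hypotheses

$$H_0:\mu_X=\mu_Y,\qquad H_1:\mu_X\ne\mu_Y .$$

The matrix $\Sigma$ is unknown and positive definite, and nothing else is assumed about it. Write $n=n_X+n_Y-2$. An orthogonal transformation reduces the data to the grand mean and the independent vectors

$$Z\sim N_p(\theta,\Sigma),\qquad R_1,\dots,R_n\sim N_p(0,\Sigma),\qquad \theta=\sqrt{\tfrac{n_Xn_Y}{n_X+n_Y}}\,(\mu_X-\mu_Y).\tag{1.1}$$

We work with (1.1) and assume $p\ge n$ throughout.

### 1.1 Hotelling's test on a subset

The power of Hotelling's test on a subset $S$ of $m\le n$ dimensions is determined by the noncentrality

$$\Lambda_S=\theta_S'\Sigma_S^{-1}\theta_S=\max_{\operatorname{supp}w\subset S}\frac{(w'\theta)^2}{w'\Sigma w}.\tag{1.2}$$

An oracle would choose the subset attaining $\Lambda_m=\max_{|S|=m}\Lambda_S$. If $m/n\to\xi\in(0,1)$, the oracle needs $\Lambda_m$ of order $\sqrt n$ [1]. For groups of comparable size, this is a squared Mahalanobis distance of order $n^{-1/2}$ between the means on $S$.

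This benchmark rewards the use of dependence. Dimensions with no shift can cancel the noise in dimensions with a shift, so $\Lambda_m$ can be large while every marginal effect is arbitrarily small.

### 1.2 The Simes–Hotelling test

Frostig and Benjamini [9] exploit this effect by sampling $B$ subsets of size $m$ and combining their Hotelling p-values by the Simes rule. They denote the test by $SH_{m,B}$, and recommend $m\approx n/2$ and $B=p\log p$. Their proposal raises a basic question: how close can a test come to the oracle when both the subset and $\Sigma$ are unknown?

There are exponentially many subsets, and a multiplicity correction raises the requirement from $\sqrt n$ to at least order $n$. We prove that $SH_{m,B}$ does pay this price. Our main finding is that the price can be avoided. If $p=O(n)$, a single exact test has high power whenever $\Lambda_m\ge C\sqrt n$, for every $\Sigma$.

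### 1.3 Earlier work

Several approaches to $p>n$ are available. The tests of [1, 7] measure the Euclidean length of $\theta$. The test of [4] estimates a structured covariance or precision matrix, and those of [16, 20] regularize the sample spectrum. Lopes et al. [18] apply Hotelling's test after a random projection, and [19, 22] combine many projections or subsets. Shen and Lin [21] search greedily for a good subset. To our knowledge, none of these has a power guarantee at $\Lambda_m\asymp\sqrt n$ that is uniform in $\Sigma$.

The closest minimax results concern regression with $m$ nonzero coefficients and a Gaussian design, which reduces to (1.1) as in Section 4.2. For an arbitrary design covariance and unknown noise variance, Verzelen [23] obtained a separation of order $m\log p\cdot\exp(Cm\log p/n)$ on our scale. He proved it optimal, up to the value of $C$, for $m\le p^{1/3}\wedge n/5$. Faster rates for denser signals are known for independent covariates [11], and [5] treats an unknown covariance with bounded spectrum. Here we obtain the dense rate with no condition on the covariance, and identify the constant in the exponent.

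Section 2 presents the test and its power. Section 3 gives the minimax bounds and the comparison with $SH_{m,B}$. Section 4 treats unequal covariance matrices and regression. The proofs are in the supplementary material.

## 2 The proposed test

Let $\mathcal S$ be a list of $B$ subsets of size $m$ that together cover all the dimensions. It may be sampled independently of the data, or it may contain all $\binom pm$ subsets.

Fix $\eta\in(0,1)$ and put

$$n_2=\lfloor\eta(n-m)/5\rfloor,\qquad n_1=n-n_2,\qquad d=\lfloor n_2/2\rfloor ,$$

with $n$ large enough that $d\ge1$. Split the residuals into

$$\hat\Sigma=\frac1{n_1}\sum_{i\le n_1}R_iR_i',\qquad W=\sum_{i>n_1}R_iR_i'.$$

Call a nonzero vector $w$ *listed* if its support lies in a member of $\mathcal S$, and set

$$\mathcal W=\{w\text{ listed}:\ w'\hat\Sigma w=1\}.$$

Although $\hat\Sigma$ is singular, every $\hat\Sigma_S$ is almost surely invertible. Hence $\mathcal W$ is compact and spans $\mathbb R^p$. Define the *envelope*

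$$A=\arg\max\big\{\det M:\ M\in\operatorname{conv}\{p\,ww':w\in\mathcal W\}\big\}.\tag{2.1}$$

The maximizer is unique because $\log\det$ is strictly concave. Problem (2.1) is the optimal design problem of Kiefer and Wolfowitz [14], and $\{w:w'A^{-1}w\le1\}$ is the Löwner–John ellipsoid of $\mathcal W$ [12].

**Algorithm 1 (envelope Hotelling test).**

1. Compute $A$ from $\hat\Sigma$ and $\mathcal S$.
2. Draw a $p\times d$ matrix $Q$ with independent $N_p(0,A)$ columns.
3. Compute $F=\frac{n_2-d+1}{d}\,Z'Q(Q'WQ)^{-1}Q'Z$.
4. Return the upper tail probability of $F$ under $F_{d,\,n_2-d+1}$.

**Theorem 2.1.** *Under $H_0$, the p-value of Algorithm 1 is exactly uniform for every $\Sigma$.*

*For $\alpha,\beta,\rho,\eta\in(0,1)$ there are constants $C$ and $n_0$ with the following property. If $p\ge n\ge n_0$ and $m\le(1-\rho)n$, the level $\alpha$ test has power at least $1-\beta$ at every $(\theta,\Sigma)$ with*

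$$\max_{S\in\mathcal S}\Lambda_S\ \ge\ C\,\frac p{\sqrt n}\;B^{(2+\eta)/(n-m)}.$$

Thus a list of $e^{O(n)}$ subsets costs only a constant factor.

The reason is that $A$ dominates all the inverses $\hat\Sigma_S^{-1}$, padded with zeros, while being built from listed vectors alone. The first property lets $A$ register a shift on any listed subset. The second bounds the total noise $\operatorname{tr}(A\Sigma)$ in terms of variances of listed vectors, which $\hat\Sigma$ estimates to within a controlled factor. At no point is $\Sigma$ estimated consistently.

Steps 2–4 with $A=I$ are the random projection test of [18]. Exact tests with data-dependent contrasts appear in [15], and with sample splitting in [17]. The new ingredient is the use of (2.1) to choose the distribution of the contrasts.

It suffices to solve (2.1) approximately. A standard iteration, as in [13], does so in $O(1+p\log(1/\lambda))$ passes over the list. Here $\lambda$ is the smallest eigenvalue among the $B$ sample correlation matrices (see Section S1).

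## 3 The price of choosing $m$ and $B$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Lambda^*=\Lambda^*(n,p,m)$ be the infimum of the numbers $L$ for which some test, possibly randomized, has level $\alpha$ for every $\Sigma$ and power at least $1-\beta$ whenever $\Lambda_m\ge L$. Define

$$H=\frac{m\log(ep/m)}{n-m},\qquad \psi_+=\min\Big\{m\log\frac{ep}m,\ \frac p{\sqrt n}\Big\},$$

$$\psi_-=m\log\Big(1+\min\Big\{\frac{p^{1/4}}{\sqrt m},\ \frac p{m\sqrt n}\Big\}\Big).$$

**Theorem 3.1.** *For $\rho,\eta\in(0,1)$ there are positive constants $c,C,n_0$, depending only on $\alpha,\beta,\rho,\eta$, such that for $p\ge n\ge n_0$ and $1\le m\le(1-\rho)n$,*

$$c\,\psi_-\,e^{(2-\eta)H}\ \le\ \Lambda^*\ \le\ C\,\psi_+\,e^{(2+\eta)H}.$$

The term $p/\sqrt n$ in the upper bound comes from Algorithm 1 with all subsets listed. The other term comes from the Bonferroni scan over all subsets, as in [23].

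The factors $\psi_-$ and $\psi_+$ have the same order when $m\ge p^{3/2}/n$, and also when $m\le p^{1/2-\eta}$. Substitution in Theorem 3.1 gives the following cases.

**Corollary 3.2.** *Let $n$ be sufficiently large.*

*(a) If $n\le p\le C_1n$ and $\sqrt n\le m\le(1-\rho)n$, then $\Lambda^*\asymp\sqrt n$.*

*(b) If $m=\lfloor\xi n\rfloor$ with $\xi\in(0,1)$ fixed, and $n\le p\le n^{4/3}$, then for each fixed $\eta>0$,*

$$c\sqrt n\,\Big(\frac pn\Big)^{\frac{1+\xi}{1-\xi}-\eta}\le\Lambda^*\le C\sqrt n\,\Big(\frac pn\Big)^{\frac{1+\xi}{1-\xi}+\eta}.$$

*(c) For the same $m$ and $p\ge n^2$,*

$$c\,n\Big(\frac pn\Big)^{\frac{2\xi}{1-\xi}-\eta}\le\Lambda^*\le C\,n\Big(\frac pn\Big)^{\frac{2\xi}{1-\xi}+\eta}.$$

In (a), the order $\sqrt n$ is necessary even when $\Sigma=I$ is known [2]. For $m\asymp n$ it remains necessary when the subset is known as well. Since $\Lambda_m$ increases with $m$, one test serves all the subset sizes in (a). For the recommended $m=n/2$, part (b) gives the price $(p/n)^3$.

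Part (a) allows $m/n$ to be any constant below one. This range cannot be extended beyond one.

**Proposition 3.3.** *If $n<m\le p$, then for every level $\alpha$ test and every $L$, the infimum of the power over $\{\Lambda_m\ge L\}$ is at most $\alpha$. Hence $\Lambda^*=\infty$.*

This is the minimax counterpart of the classical fact that no nontrivial affine invariant test exists when $p>n$.

The next result shows that increasing $B$ does not bring the Simes–Hotelling test to the rate in (a).

**Proposition 3.4.** *Let $m\le n$, $m<p$ and $M=\binom pm$. Let $SH_{m,B}$ use $B$ uniformly sampled subsets, with or without replacement. For every $L>0$, the infimum of its power over $\{\Lambda_m\ge L\}$ is at most*

$$\alpha+\min\Big\{\frac BM,\ \Phi\big(\sqrt L+\Phi^{-1}(\alpha/M)\big)\Big\}.$$

For $m=\lfloor n/2\rfloor$ we have $M\ge2^m$. A guaranteed power of $1-\beta$ then requires both an exponentially large $B$ and $L\ge(2-o(1))\log M$, which is at least of order $n$.

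## 4 Extensions

### 4.1 Unequal covariance matrices

Suppose that the covariance matrices are $\Sigma_X$ and $\Sigma_Y$. Following Bennett [3], take orthonormal residual contrasts $R_i^X$ and $R_i^Y$ in the two groups, and put

$$Z=\bar X-\bar Y,\qquad R_i=\frac{R_i^X}{\sqrt{n_X}}+\frac{R_i^Y}{\sqrt{n_Y}},\qquad i\le n=\min(n_X,n_Y)-1 .$$

These vectors have the distribution in (1.1), with $\theta=\mu_X-\mu_Y$ and $\Sigma=\Sigma_X/n_X+\Sigma_Y/n_Y$. Theorem 2.1 therefore holds as stated, including the exact level.

### 4.2 Sparse regression with an arbitrary Gaussian design

Observe $n+1$ independent pairs with $x_i\sim N_p(0,\Omega)$ and $y_i=x_i'b+\sigma e_i$, where the $e_i$ are independent standard normal errors. Suppose that $\Omega\succ0$ and $\sigma>0$ are unknown, and that $b$ has at most $m$ nonzero entries.

Put $\nu=b'\Omega b+\sigma^2$. Given $y$, rotate the rows of the design matrix by an orthogonal matrix whose first row is $y'/|y|$. This gives (1.1) with

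$$\theta=|y|\,\Omega b/\nu,\qquad \Sigma=\Omega-\Omega bb'\Omega/\nu .$$

Taking $w=b$ in (1.2) yields $\Lambda_m\ge(|y|^2/\nu)\,b'\Omega b/\sigma^2$, and $|y|^2/\nu\sim\chi^2_{n+1}$.

Consequently, for $p=O(n)$ and $m\le(1-\rho)n$, there is an exact test of $b=0$ with power at least $1-\beta$ whenever $b'\Omega b/\sigma^2\ge C/\sqrt n$. No condition on the eigenvalues or sparse eigenvalues of $\Omega$ is needed.

## Conclusions

The gain that Hotelling's test draws from dependence survives when $p>n$, with no structural assumption on $\Sigma$, provided that it can be realized on at most $(1-\rho)n$ dimensions. When $p=O(n)$, it is available at the oracle rate. The table summarizes the results, with exponents stated up to an arbitrarily small error.

| Regime | Order of $\Lambda^*$ | Test |
|---|---|---|
| $p=O(n)$, $\sqrt n\le m\le(1-\rho)n$ | $\sqrt n$ | Envelope |
| $m=\xi n$, $p\le n^{4/3}$ | $\sqrt n\,(p/n)^{(1+\xi)/(1-\xi)}$ | Envelope |
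| $m=\xi n$, $p\ge n^2$ | $n\,(p/n)^{2\xi/(1-\xi)}$ | Scan |
| $m\le p^{1/2-\eta}\wedge(1-\rho)n$ | $e^{2H}m\log p$ | Scan |
| $m>n$ | $\infty$ | None |

Two questions remain open. First, for $p^{1/2-\eta}<m<p^{3/2}/n$ the factors $\psi_-$ and $\psi_+$ can differ, by at most $n^{1/8}$ up to logarithms, and we do not know the true order. Second, with all subsets listed the envelope test takes exponential time, as does the scan. We do not know whether the rate in Corollary 3.2(a) can be attained in polynomial time. All our results concern orders of magnitude, and the constants have not been optimized.

---

# Supplementary Materials

Constants $c$ and $C$ may change from line to line. They never depend on $n,p,m,B,\theta$ or $\Sigma$. We use the standard bounds

$$P(\chi^2_k\le tk)\le(et)^{k/2},\qquad P(\chi^2_k\ge2k+3t)\le e^{-t}.\tag{S1}$$

We also use the fact that a normal variable $N$ with mean $\mu$ and any variance satisfies

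$$P(|N|<t|\mu|)\le t,\qquad 0<t\le\tfrac12 .\tag{S2}$$

Indeed, if its standard deviation is $\sigma>0$, its density on this interval is at most $\sigma^{-1}\phi(\mu/(2\sigma))\le1/(2|\mu|)$.

## S1 Lemmas and upper bounds

Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $w'\hat\Sigma w/w'\Sigma w$ over listed vectors $w$.

**Lemma S1.** *We have $\operatorname{tr}(A\Sigma)\le p/\kappa_-$. Every listed $w$ satisfies $w'A^{-1}w\le\kappa_+\,w'\Sigma w$.*

*Proof.* The matrix $A$ is a convex combination of matrices $p\,ww'$ with $w\in\mathcal W$. Each such $w$ has $w'\Sigma w\le1/\kappa_-$, which gives the first claim.

For $w\in\mathcal W$, the derivative of $\log\det\{(1-t)A+tp\,ww'\}$ at $t=0$ is $p\,w'A^{-1}w-p$. By (2.1) it is nonpositive. By homogeneity, $w'A^{-1}w\le w'\hat\Sigma w$ for every listed $w$, which gives the second claim. ∎

*Computation.* Any positive definite member of the convex hull with $w'A^{-1}w\le2$ on $\mathcal W$ satisfies Lemma S1 with $2\kappa_+$ in place of $\kappa_+$. This is all that is used below.

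To find one, start from $A_0=\operatorname{diag}(\hat\Sigma)^{-1}$. The condition is checked by solving one generalized eigenvalue problem of order $m$ for each subset. If $w\in\mathcal W$ violates it, replace $A$ by $(1-\frac1{2p})A+\frac12ww'$. This multiplies the determinant by at least $\frac74e^{-1/2}>1.06$. Throughout the iteration,

$$\det(A_0^{-1}A)\le\{\operatorname{tr}(A_0^{-1}A)/p\}^p\le\lambda^{-p},$$

which gives the number of passes stated in Section 2.

**Lemma S2.** *In the setting of Theorem 2.1, for each $\gamma\in(0,1)$ there is a constant $C$ such that, with probability at least $1-\gamma$,*

$$\kappa_+/\kappa_-\le C\,B^{(2+\eta)/(n-m)}.$$

*Proof.* For each $S$, the matrix $n_1\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2}$ is distributed as $G'G$, where $G$ is an $n_1\times m$ standard normal matrix. Put $r=n_1-m+1$. The extreme singular values of $G$ satisfy, for $t>0$,

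$$P(s_{\max}\ge\sqrt{n_1}+\sqrt m+t)\le e^{-t^2/2},\qquad P(s_{\min}\le t)\le\big(e\sqrt{n_1}\,t/r\big)^r .$$

The first bound is in [8, Theorem II.13]. The second is from [6], in the form of [10, Proposition A.3]; for $m=1$ it follows from (S1). A union bound over the list gives, with probability at least $1-\gamma$,

$$\kappa_+\le\Big(2+\sqrt{2\log(2B/\gamma)/n_1}\Big)^2,\qquad \kappa_-\ge\Big(\frac r{en_1}\Big)^2\Big(\frac\gamma{2B}\Big)^{2/r}.$$

Now $r\ge(1-\eta/5)(n-m)\ge4\rho n/5$, and $2/(1-\eta/5)\le2+\eta/2$. With $h=\log B/(n-m)$, we obtain

$$\kappa_+/\kappa_-\le C(1+h)e^{(2+\eta/2)h}\le Ce^{(2+\eta)h}.\qquad∎$$

**Lemma S3.** *Fix $A\succ0$, $d\le p$, and a vector $w$ with $w'\Sigma w=1$. Let $Q$ have $d$ independent $N_p(0,A)$ columns. For each $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that, with probability at least $1-\gamma$,*

$$\Lambda_Q:=\theta'Q(Q'\Sigma Q)^{-1}Q'\theta\ \ge\ \frac{c\,(w'\theta)^2}{1+(w'A^{-1}w)\operatorname{tr}(A\Sigma)/d}.$$

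*Proof.* Write $Q=A^{1/2}G$ with $G$ standard normal. Put

$$h=A^{-1/2}w,\qquad g=G'h/|h|,\qquad \Pi=I-hh'/|h|^2 .$$

Then $g\sim N_d(0,I)$ is independent of $\Pi G$. Hence $\zeta=\Pi Gg/|g|$ is $N_p(0,\Pi)$ and independent of $g$. The column space of $Q$ contains the vector

$$\tilde w=\frac{|h|}{|g|^2}\,Qg=w+\frac{|h|}{|g|}A^{1/2}\zeta ,$$

so $\Lambda_Q\ge(\tilde w'\theta)^2/\tilde w'\Sigma\tilde w$.

Given $g$, the variable $\tilde w'\theta$ is normal with mean $w'\theta$. By (S2), Markov's inequality and (S1) respectively, each of the following holds with probability at least $1-\gamma/3$:

$$|\tilde w'\theta|\ge\frac\gamma3|w'\theta|,\qquad \zeta'A^{1/2}\Sigma A^{1/2}\zeta\le\frac3\gamma\operatorname{tr}(A\Sigma),\qquad |g|^2\ge\frac{\gamma^2d}{9e}.$$

Finally, $\tilde w'\Sigma\tilde w\le2+2|h|^2\,\zeta'A^{1/2}\Sigma A^{1/2}\zeta/|g|^2$ and $|h|^2=w'A^{-1}w$. ∎

**Lemma S4.** *If $q\ge d$, the level $\alpha$ test based on $F_{d,q}$ has power at least $1-\gamma$ at every noncentrality $L\ge C(\alpha,\gamma)\sqrt d$.*

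*Proof.* The statistic is proportional to $U/(V/q)$, where $U\sim\chi^2_d(L)$ and $V\sim\chi^2_q$. By Chebyshev's inequality and (S1), the bounds

$$|U-d-L|\le C\sqrt{d+L},\qquad (1+C/\sqrt d)^{-1}\le V/q\le1+C/\sqrt d$$

hold with any prescribed probability below one, for a suitable $C$. Taking $L=0$ shows that the critical value of $U/(V/q)$ is at most $d+C'\sqrt d$. The same bounds show that this value is exceeded once $L/\sqrt d$ is large enough. ∎

**Proof of Theorem 2.1.** The matrix $Q$ has rank $d$ and is independent of $(Z,W)$. Given $Q$, the statistic $F$ is therefore $F_{d,n_2-d+1}$ distributed with noncentrality $\Lambda_Q$. This proves the claim under $H_0$.

Let $\Lambda=\max_{S\in\mathcal S}\Lambda_S$. By (1.2) there is a listed $w$, not depending on the data, with $w'\Sigma w=1$ and $(w'\theta)^2=\Lambda$. Apply Lemma S3 conditionally on $\hat\Sigma$, and then Lemmas S1 and S2, with $\gamma=\beta/3$. With probability at least $1-2\beta/3$,

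$$\Lambda_Q\ge\frac{c\,\Lambda}{1+(\kappa_+/\kappa_-)\,p/d}\ge c\,\frac dp\,B^{-(2+\eta)/(n-m)}\,\Lambda .$$

Since $d\ge cn$, the hypothesis with a large enough $C$ makes the right side exceed the threshold of Lemma S4 for $\gamma=\beta/3$. ∎

**Proof of the upper bound in Theorem 3.1.** Put $M=\binom pm\le(ep/m)^m$. Theorem 2.1 with $B=M$ gives $\Lambda^*\le C(p/\sqrt n)e^{(2+\eta)H}$.

For the other term, run all $M$ Hotelling tests at level $\alpha/M$. Each is based on a ratio distributed as $U/V$, where $U\sim\chi^2_m(\Lambda_S)$, $V\sim\chi^2_q$ and $q=n-m+1$. By (S1), the critical value is at most

$$\frac{2m+3\log(2M/\alpha)}{(q/e)\,\{\alpha/(2M)\}^{2/q}}\le\frac Cq\,m\log(ep/m)\,e^{2H}.$$

If $\Lambda_m\ge C$, the best subset has $U\ge\Lambda_m/2$ and $V\le2q/\beta$ with probability at least $1-\beta$. Hence $\Lambda^*\le Cm\log(ep/m)\,e^{2H}$. ∎

## S2 The lower bound in Theorem 3.1

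We construct two priors whose data distributions are close in total variation. A model with $2n$ random factors leaves the noise level of $Z$ uncertain to relative order $n^{-1/2}$. A sparse shift is concealed by lowering this noise level slightly. A hidden direction of small variance then magnifies the Mahalanobis length of the shift.

Variance compensation and the second moment method are familiar from [11, 23]. The loss of power caused by many factors is studied in [24] for tests based on one quadratic form.

The lower bounds here and in Proposition 3.3 also cover tests that use the grand mean. Its expectation is unrestricted, and an increasingly diffuse normal prior on that expectation makes it uninformative in the limit.

Put $\ell=\lfloor p/m\rfloor$ and divide the first $m\ell$ dimensions into $m$ blocks of size $\ell$. The remaining dimensions are independent standard normal under both hypotheses, and we ignore them. Set

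$$x=\min\{(\ell/m)^{1/4},\ \ell/\sqrt n\}.$$

Since $\ell\ge p/(2m)$, we have $m\log(1+x)\ge\psi_-/2$.

In block $i$, choose a uniform position $j_i$, a uniform sign $\sigma_i$ and a weight $U_i$ uniform on $[1,2]$, all independently. With $U=(U_1,\dots,U_m)$, define

$$u=\sum_i\sigma_ie_{j_i},\qquad v=\frac1{|U|}\sum_i\sigma_iU_ie_{j_i},\qquad T=I-(1-\varepsilon)vv' .$$

Here $\varepsilon^2=e^{-(2-\eta)H}$ if $H>H_0$, and $\varepsilon=1$ otherwise. The constant $H_0$ is chosen in the next lemma.

**Lemma S5.** *Let $a^2\le2c_0\log(1+x)$ and $\tau=a^2/\ell$. Consider a vector $y$ and a matrix $V$ with $n$ rows.*

- *Under $P_0$, all their entries are independent standard normal.*
- *Under $P_1$, given $(u,v)$, we have $y\sim N(au,(1-\tau)I)$ and the rows of $V$ are $N(0,T^2)$, all independently.*

*Fix $\gamma>0$. If $c_0$ is small enough, and then $H_0$ and $n$ are large enough, we have $\mathrm{TV}(P_0,P_1)\le\gamma$.*

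*Proof.* Let tildes denote an independent copy of the prior variables. Gaussian integration gives $1+\chi^2(P_1,P_0)=E(F_1F_2)$, where

$$F_1=(1-\tau^2)^{-m\ell/2}\exp\{b\,(u'\tilde u-\tau m)\},\qquad b=\frac{a^2}{1-\tau^2},$$

$$F_2=\{1-(1-\varepsilon^2)^2t^2\}^{-n/2},\qquad t=v'\tilde v .$$

It suffices to make $E(F_1F_2)$ arbitrarily close to one.

*The first factor.* Take $c_0\le1/8$. Then $\tau\le2c_0/\sqrt n$ and $b\le4c_0\log(1+x)$. Consequently

$$be^b\le e^{2b}-1\le8c_0x,\qquad e^b\le2\ell^{c_0}.\tag{S3}$$

The blocks are independent, so $Ee^{b\,u'\tilde u}=\{1+(\cosh b-1)/\ell\}^m$. Also $-\ell\log(1-\tau^2)\le\tau b$ and $\ell\tau=(1-\tau^2)b$. Using $\tau\le b$ and (S3), we get

$$\log EF_1\le\frac m\ell\Big(\cosh b-1-\frac{b^2}2+\frac{\tau^2b^2}2\Big)\le\frac m\ell\,b^4e^b\le(8c_0)^4 .$$

If $H\le H_0$, then $F_2=1$ and the proof is complete.

*A change of measure.* Suppose that $H>H_0$. Then $m\log(ep/m)>\rho H_0n\ge\rho H_0m$. For any $\delta>0$, a large enough $H_0$ therefore ensures

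$$m\le n\le\delta m\log\ell,\qquad \log(ep/m)\le(1+\delta)\log\ell .\tag{S4}$$

Let $P^\circ$ be the law of the two copies reweighted by $F_1/EF_1$. It remains to bound $E^\circ F_2$.

Under $P^\circ$ the blocks are still independent, and the weights are still uniform and independent of everything else. Put $I_i=1\{j_i=\tilde j_i\}$. By (S3),

$$\pi:=P^\circ(I_i=1)\le\frac{\cosh b}\ell\le2\ell^{c_0-1},\qquad 0\le E^\circ(I_i\sigma_i\tilde\sigma_i)\le\frac{\sinh b}\ell\le\frac{8c_0}{\sqrt n}.$$

Put $J=\sum_iI_i$ and $D=\sum_iI_i\sigma_i\tilde\sigma_iU_i\tilde U_i$. Then $|t|\le|D|/m\le4J/m$, and

$$P^\circ(J\ge k)\le2^m\pi^k\le4^m\ell^{-(1-c_0)k},\qquad 0\le k\le m.\tag{S5}$$

We divide the expectation into three parts.

*Small overlap: $J\le m/8$.* Here $|t|\le1/2$, so $F_2\le e^{nt^2}\le e^{z^2/2}$, where $z=\sqrt{2n}\,D/m$ and $|z|\le\sqrt{n/2}$. For an independent standard normal $g$,

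$$E_g\big[e^{gz}1\{|g|\le\sqrt{2n}\}\big]=e^{z^2/2}P(|g+z|\le\sqrt{2n})\ge(1-o(1))\,e^{z^2/2},$$

uniformly in such $z$ as $n\to\infty$.

Fix $|g|\le\sqrt{2n}$ and put $\omega=g\sqrt{2n}/m$. By (S4), $|\omega|\le2\delta\log\ell$. Each summand of $D$ is bounded by $4$ in absolute value, is nonzero with probability $\pi$, and has mean in $[0,18c_0/\sqrt n]$. The inequality $e^s\le1+s+s^2e^{|s|}/2$ gives

$$E^\circ e^{\omega D}\le\exp\Big\{26c_0|g|+16\frac nm\,\pi\ell^{8\delta}g^2\Big\}\le\exp\{26c_0|g|+32\delta g^2\},$$

provided that $c_0+8\delta\le1/2$. This part therefore contributes at most

$$(1+o(1))\,E\exp\{26c_0|g|+32\delta g^2\},$$

which is arbitrarily close to one for small $c_0,\delta$ and large $n$.

*Intermediate overlap: $m/8<J\le(1-c_0)m$.* By the Cauchy–Schwarz inequality,

$$t^2\le\frac{\sum_iI_iU_i^2}{|U|^2}\le1-\frac{m-J}{4m}\le1-\frac{c_0}4 .$$

By (S5), this part contributes at most $4^m\ell^{-(1-c_0)m/8}(4/c_0)^{n/2}$. By (S4), this is at most $e^{-n}$ when $\delta$ is small enough in terms of $c_0$.

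*Large overlap: $J>(1-c_0)m$.* Condition on everything except the $J$ weights $\tilde U_i$ with $I_i=1$. The vector $(\tilde\sigma_i\tilde U_i)_{I_i=1}\in\mathbb R^J$ has density at most one and length at most $2\sqrt m$. If $1-t^2\le z^2$, this vector lies within distance $2z\sqrt m$ of a fixed line through the origin.

A ball of radius $2\sqrt m$ in dimension $k\le m$ has volume at most $(2\pi)^{k/2}e^{2m}$, by comparison with the Gaussian integral (here $\pi=3.14\ldots$). Bounding the volume of the resulting cylinder, the conditional probability of $\{1-t^2\le z^2\}$ is at most $C^mz^{J-1}$ for all $z>0$.

Now $F_2\le\max(\varepsilon^2,1-t^2)^{-n/2}$. Splitting the range of $\max(\varepsilon,\sqrt{1-t^2})$ at the points $2^k\varepsilon$ bounds the conditional expectation of $F_2$ by

$$\sum_{k\ge0}C^m(2^{k+1}\varepsilon)^{J-1}(2^k\varepsilon)^{-n}\le(4C)^m\varepsilon^{-(n-J+1)}.$$

For $n\ge1/c_0$ we have $n-J+1\le(1+2c_0/\rho)(n-m)$. Moreover,

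$$(n-m)\log(1/\varepsilon)=(1-\eta/2)\,m\log(ep/m).$$

By (S4) and (S5), the logarithm of the contribution of this part is at most

$$\Big\{C\delta-(1-c_0)^2+(1-\tfrac\eta2)(1+\tfrac{2c_0}\rho)(1+\delta)\Big\}\,m\log\ell .$$

For small $c_0$ and $\delta$, this is at most $-\frac\eta4m\log\ell\le-n$.

Adding the three parts, and using $E(F_1F_2)=EF_1\cdot E^\circ F_2$, proves the lemma. ∎

**Proof of the lower bound.** Put $\gamma=(1-\alpha-\beta)/6$ and $a_0^2=c_0\log(1+x)$. Let $\Gamma$ be a $2n\times m\ell$ standard normal matrix and $g$ a standard normal variable, independent of each other and of $(u,v)$. Put $\Sigma_0=\Gamma'\Gamma/n$. The two priors are

$$\begin{aligned}
\text{null:}&\quad\theta=0,&&\Sigma=\Sigma_0+\varepsilon^2I;\\
\text{alternative:}&\quad\theta=a_0u+\sqrt{1-\varepsilon^2}\,g\,v,&&\Sigma=T\Sigma_0T+\varepsilon^2I .
\end{aligned}$$

*Separation.* Under the alternative, $v'\Sigma v=\varepsilon^2(1+\chi^2_{2n}/n)$, which is at most $4\varepsilon^2$ with probability $1-o(1)$. Given $(u,v)$, the variable $v'\theta$ is normal with mean $a_0v'u\ge a_0\sqrt m/2$. The vector $v$ has $m$ nonzero entries. By (1.2) and (S2), with prior probability at least $1-2\gamma$,

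$$\Lambda_m\ge L:=\frac{\gamma^2a_0^2m}{16\varepsilon^2}\ge c\,\psi_-e^{(2-\eta)H}.\tag{S6}$$

*Removing the factors.* The term $\varepsilon^2I$ adds the same independent noise to the data under both hypotheses. It cannot increase their total variation distance, so we may omit it.

The matrix with rows $Z',R_1',\dots,R_n'$ can then be written as $\Xi\Gamma T/\sqrt n$, with $\theta'$ added to its first row. Here $\Xi$ is an independent $(n+1)\times2n$ standard normal matrix, and $T$ is replaced by $I$ under the null.

By Gram–Schmidt, write the last $n$ rows of $\Xi$ as $KO$, where $K$ is $n\times n$ and $O$ has orthonormal rows. Write the first row as $k'O+\sqrt n\,s\,o'$, where $s>0$ and $o$ is a unit vector orthogonal to the rows of $O$. Then $ns^2\sim\chi^2_n$, independently of $(K,k)$. The arrays $O\Gamma$ and $o'\Gamma$ are jointly standard normal and independent of $\Xi$. Define

$$V=O\Gamma T,\qquad y=s\,T\Gamma'o+\theta .$$

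The residual matrix equals $KV/\sqrt n$, and $Z=V'k/\sqrt n+y$. The pair $(K,k)$ is independent of $(V,y)$ and has the same law under both hypotheses. It therefore suffices to compare the two laws of $(V,y)$.

*Comparing the laws.* Under the null, $V$ is standard normal and, independently, $y\sim N(0,s^2I)$ given $s$. Under the alternative, given $(u,v,s)$, the rows of $V$ are $N(0,T^2)$ and, independently,

$$y\sim N\big(a_0u,\ s^2I+(1-\varepsilon^2)(1-s^2)vv'\big).$$

We modify the alternative law twice.

1. Replace the covariance of $y$ by $s^2I$. Only one eigenvalue changes, by at most $|1-s^2|$, and $s^2\to1$ in probability. The cost in total variation is $o(1)$.
2. Replace $s^2$ by $(s^2-a_0^2/\ell)_+$. The density of $s^2$ is unimodal and bounded by $C\sqrt n$. The cost is therefore at most $C\sqrt n\,a_0^2/\ell\le Cc_0$.

Now condition on $s$ under both laws. With probability $1-o(1)$ we have $s^2\ge1/2$. On this event, dividing $y$ by $s$ gives exactly the two laws of Lemma S5, with $a=a_0/s$.

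For small $c_0$ and large $H_0$ and $n$, the original data distributions are thus within $3\gamma$ in total variation. Suppose that a level $\alpha$ test had power at least $1-\beta$ on $\{\Lambda_m\ge L\}$. Then (S6) would give $(1-\beta)(1-2\gamma)\le\alpha+3\gamma$, contrary to the choice of $\gamma$. Hence $\Lambda^*\ge L$. ∎

## S3 Proofs of the propositions

**Proof of Proposition 3.3.** Let all dimensions other than the $(n+1)$st be independent standard normal with no shift. Let $G$ be the $(n+1)\times n$ data matrix of the first $n$ dimensions, whose first row comes from $Z$. Take the data column of dimension $n+1$ to be

$$Gb+\sigma(g+s\sqrt L\,e_1),\qquad g\sim N_{n+1}(0,I).$$

Here $s=0$ under the null, and $s$ is a uniform sign under the alternative. The contrast $(-b,1)$ in (1.2) shows that $\Lambda_m\ge L$ under the alternative. Under both hypotheses, take $b\sim N_n(0,K_1^2I)$ and $\log\sigma$ uniform on $[0,K_2]$, independently.

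Condition on $G$, and let $h$ be a unit normal to its column space. The component of the column along $h$ is $\sigma(h'g+s\sqrt L\,h_1)$. It is symmetric, so its sign carries no information. The logarithm of its modulus is $\log\sigma$ plus an independent variable whose law does not depend on $K_2$. Its two laws therefore merge in total variation as $K_2\to\infty$.

Given $(\sigma,s)$, the projection of the column onto the column space of $G$ is independent of this component. As $K_1\to\infty$, its conditional law approaches that of $Gb$ in total variation, under either hypothesis.

By dominated convergence, choosing first $K_2$ and then $K_1$ large makes the two data distributions arbitrarily close. The average power of a level $\alpha$ test is then at most $\alpha$ plus an arbitrarily small amount. ∎

**Proof of Proposition 3.4.** Put $S_0=\{1,\dots,m\}$. Choose $a_1,\dots,a_m$ in general position in a linear hyperplane of $\mathbb R^m$, and choose $a_{m+1},\dots,a_p\in\mathbb R^m$ generically. Then $S_0$ is the only subset of size $m$ whose vectors are linearly dependent. Let $w$ be a unit vector supported on $S_0$ with $\sum_jw_ja_j=0$. For $\epsilon>0$, take

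$$\Sigma=(a_i'a_j)_{i,j\le p}+\epsilon^2I,\qquad \theta=\epsilon\sqrt L\,w .$$

Since $\Sigma w=\epsilon^2w$, we have $\Lambda_m=\theta'\Sigma^{-1}\theta=L$.

Realize the data as $m$ centered factors with loadings $a_j$, plus a term proportional to $\epsilon$. Hotelling's statistic is invariant under nonsingular linear maps. Hence, as $\epsilon\to0$, the p-values of all subsets other than $S_0$ converge almost surely to the Hotelling p-value of the factors, which is uniform. The probability that any of them is at most $\alpha$ therefore tends to $\alpha$.

Outside this event, the Simes test can reject only if $S_0$ has been sampled $N\ge1$ times and its p-value is at most $\alpha N/B$. The count $N$ is independent of the data and has mean $B/M$. This probability is therefore at most $B/M$.

By the Neyman–Pearson lemma, the p-value of $S_0$ is at most $t$ with probability at most $f(t)=\Phi(\sqrt L+\Phi^{-1}(t))$. The function $f$ is concave, so the same probability is also at most $Ef(\alpha N/B)\le f(\alpha/M)$. Letting $\epsilon\to0$ completes the proof. ∎
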